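\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\erre{{\mathbb R}}
\def\phi{\varphi}
\def\dt{\partial_t}
\def\dtt{\partial_{tt}}
\def\dn{\partial_{\bf n}}
\def\one{{\bf 1}}
\def\J{{\cal J}}
\def\S{{\cal S}}
\def\N{{\cal N}}
\def\Y{{\cal Y}}
\def\Z{{\cal Z}}
\def\B{{\cal B}}
\def\Uad{{\cal U}_{\rm ad}}
\def\qed{{\hfill$\square$}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\step}[1]{\vspace{2mm}\noindent\underline{\sc #1}\quad}

\title{A direct derivation of optimality conditions for a nonisothermal
Cahn--Hilliard system with source term and double obstacle potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This note concerns the optimal control, through a distributed heat source, of a
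Cahn--Hilliard system with mass source, thermal memory and double obstacle
potential. Colli, Gilardi, Signori and Sprekels derived first-order necessary
conditions for this problem in two space dimensions, as the deep quench limit of
the conditions for logarithmic potentials. We obtain these conditions from the
well-posedness of the state system by one energy estimate and a separation
argument in $\erre^n$. The potential is not approximated, and the
control-to-state operator is not differentiated. The proof needs no additional
assumptions on the data, and it also covers three space dimensions and local
minimizers. As in the original result, no complementarity condition is asserted.
One sign in the original adjoint system, that of the memory term, has to be
corrected: we show that the statement with the printed sign holds if the thermal
targets are $H^1$ in space, and that it can fail if they are only square
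integrable.
\end{abstract}

\section{Introduction}

Fix $T>0$ and a bounded domain $\Omega\subset\erre^d$, $d\in\{2,3\}$, whose
boundary $\Gamma$ is smooth. We write $\dn$ for the outward normal derivative
and set $Q_t:=\Omega\times(0,t)$, $Q:=Q_T$ and $\Sigma:=\Gamma\times(0,T)$. The
{\it state system} is
\begin{align}
&\dt\phi-\Delta\mu+\gamma\phi=f \quad\mbox{in }Q,\label{s1}\\
&\mu=-\Delta\phi+\xi+F'(\phi)+a-b\,\dt w,\quad
 \xi\in\partial I_{[-1,1]}(\phi),\quad\mbox{in }Q,\label{s2}\\
&\dtt w-\Delta(\kappa_1\dt w+\kappa_2w)+\lambda\dt\phi=u
 \quad\mbox{in }Q,\label{s3}\\
&\dn\phi=\dn\mu=\dn(\kappa_1\dt w+\kappa_2w)=0\quad\mbox{on }\Sigma,\label{s4}\\
&\phi(0)=\phi_0,\quad w(0)=w_0,\quad\dt w(0)=w_1\quad\mbox{in }\Omega,\label{s5}
\end{align}
and the {\it cost functional} is
\begin{align}
\J((\phi,w),u):={}&\frac{\beta_1}2\int_Q|\phi-\phi_Q|^2
 +\frac{\beta_2}2\int_\Omega|\phi(T)-\phi_\Omega|^2\nonumber\\
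&+\frac{\beta_3}2\int_Q|w-w_Q|^2
 +\frac{\beta_4}2\int_\Omega|w(T)-w_\Omega|^2\nonumber\\
&+\frac{\beta_5}2\int_Q|\dt w-w_Q'|^2
 +\frac{\beta_6}2\int_\Omega|\dt w(T)-w_\Omega'|^2
 +\frac\nu2\int_Q|u|^2.\label{cost}
\end{align}
Given $u_{\min}\le u_{\max}$ in $L^\infty(Q)$, the admissible controls form the
convex set
$$
\Uad:=\{u\in L^\infty(Q):\ u_{\min}\le u\le u_{\max}\ \mbox{ a.e. in }Q\},
$$
and the control problem reads:

\vspace{2mm}\noindent
{\bf (P)}\quad Minimize $\J((\phi,w),u)$ over $u\in\Uad$, where
$(\phi,\mu,\xi,w)$ solves \eqref{s1}--\eqref{s5}.

\vspace{2mm}
The system describes phase separation in a binary mixture that conducts heat
according to a law of Green--Naghdi type. The unknowns $\phi$ and $\mu$ are the
order parameter and the chemical potential, and $\dt w$ is the temperature. The
double obstacle potential is the sum of a smooth function $F$ and the indicator
function $I_{[-1,1]}$, which vanishes on $[-1,1]$ and equals $+\infty$
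elsewhere.

Colli, Gilardi, Signori and Sprekels proved well-posedness in \cite{state} and
treated the control problem for differentiable potentials in \cite{log}. Their
main result on {\bf (P)} is the set of first-order necessary conditions in
\cite[Thm.~6]{obst}, and theirs is the only proof of it that we know. It
replaces $I_{[-1,1]}$ by logarithmic potentials (the {\it deep quench
approximation}) and takes from \cite{log} the strict separation property, the
Fr\'echet differentiability of the control-to-state operator and the solvability
of the adjoint system. It then shows that the states and the minimizers of
adapted problems converge, bounds the adjoint states uniformly, and passes to
the limit. The separation property confines the argument to $d=2$.

We prove the result, as Theorem~\ref{main} below, without any of these steps.
Let $u^*$ be optimal, and let $\J_0(u)$ be the cost that $u$ would have if the
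order parameter were kept equal to the optimal one. This functional is
quadratic. The monotonicity of $\partial I_{[-1,1]}$ shows that the true cost
exceeds $\J_0(u)$ by at most a multiple of a seminorm of $u-u^*$. The seminorm is
a maximum of linear functionals, indexed by the unit ball of exactly the space
in which the adjoint variable $q^*$ is sought. Thus each admissible direction
has its own multiplier in a fixed ball, and convexity provides one multiplier
for all directions. The obstacle multiplier is only required in \cite{obst} to
lie in a certain dual space, so it can then be read off from its equation. Of
the papers just quoted, the proof uses only the well-posedness result of
\cite{state}.

The ingredients have classical origins. Producing an adjoint state by duality
from a Lipschitz estimate goes back to Mignot \cite{Mignot}; see the proof of
\cite[Thm.~6.1]{Wachsmuth} for a recent version, which concerns an elliptic
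problem without control constraints and uses directional derivatives of the
solution map. The passage to $\J_0$ is in the spirit of Clarke's exact
penalization \cite[Prop.~2.4.3]{Clarke}. The separation argument is the usual
proof of the minimax theorem of Kneser and Fan (see \cite{Fan}) in the affine
case. Our energy estimate uses the standard test functions for Cahn--Hilliard
equations, as does \cite[Sect.~3]{state}; the difference lies in how its
right-hand side is measured.

Our statement corrects one sign. The memory term of the thermal adjoint equation
has the coefficient $-\kappa_2$ in the arXiv version of \cite{obst}, whereas
transposing \eqref{s3} gives $+\kappa_2$. Theorem~\ref{main} has the latter
sign. Proposition~\ref{sign} deduces the printed version for thermal targets
with $H^1$ regularity in space and gives a counterexample to it for $L^2$
targets.

Section~2 lists the assumptions and the facts needed about the state system.
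Section~3 contains the energy estimate, and Section~4 the derivation of the
optimality conditions. Section~5, which is not needed for the main theorem, deals
with the sign.

As for notation, we put $H:=L^2(\Omega)$, $V:=H^1(\Omega)$ and
$W:=\{v\in H^2(\Omega):\dn v=0\mbox{ on }\Gamma\}$. The norm and inner product
of $H$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\langle\cdot,\cdot\rangle_X$ is
the pairing between a Banach space $X$ and its dual $X^*$. The subspaces of $H$
and $V$ of functions with zero mean value are $H_0$ and $V_0$, the latter normed
by $\|\nabla v\|$. We use the Hilbert triples $(V,H,V^*)$ and
$(V_0,H_0,V_0^*)$, and define $A:V\to V^*$ by
$\langle Av,z\rangle_V:=\int_\Omega\nabla v\cdot\nabla z$, so that $A=-\Delta$
on $W$. Finally,
$$
(\one*v)(t):=\int_0^tv(s)\,{\rm d}s,\qquad
(\one\circledast v)(t):=\int_t^Tv(s)\,{\rm d}s .
$$
By Fubini's theorem,
\begin{equation}\label{fubini}
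\int_Q(\one*v)\,z=\int_Qv\,(\one\circledast z)
\quad\mbox{for all }v,z\in L^2(Q).
\end{equation}

\section{Standing assumptions and the state system}

The following hypotheses are in force throughout. Each is implied by the one
with the same label in \cite{obst}.
\begin{description}
\item[(A1)] $\gamma,a,b,\kappa_1,\kappa_2,\lambda>0$.
\item[(A2)] $F\in C^2(\erre)$, and $F''$ is bounded.
\item[(A3)] $f\in H^1(0,T;V^*)\cap L^\infty(Q)$ and $w_0,w_1\in V$.
\item[(A4)] $\phi_0\in H^3(\Omega)\cap W$,
 $\|\phi_0\|_{L^\infty(\Omega)}<1$, and the mean value $\overline{\phi_0}$
 satisfies $|\overline{\phi_0}|+\gamma^{-1}\|f\|_{L^\infty(Q)}<1$.
\item[(A5)] $\beta_1,\dots,\beta_6,\nu\ge0$.
\item[(A6)] $\phi_\Omega,w_\Omega,w_\Omega'\in H$ and
 $\phi_Q,w_Q,w_Q'\in L^2(Q)$.
\item[(A7)] $\beta_2\phi_\Omega\in V$ and $\beta_6w_\Omega'\in V$.
\end{description}

Problem {\bf (P)} is meaningful because of the next result, a special case of
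\cite[Cor.~2.4 and Thm.~2.5]{state}. That paper is written for $d=3$ and, as
noted in its Section~2, applies in lower dimensions as well.

\begin{theorem}\label{wp}
Assume {\bf (A1)}--{\bf (A4)}. For every $u\in\Uad$ there are
\begin{align*}
&\phi\in H^1(0,T;V)\cap L^\infty(0,T;W),\quad \mu\in L^\infty(0,T;V),\\
&\xi\in L^\infty(0,T;H),\quad w\in H^2(0,T;H)\cap W^{1,\infty}(0,T;V)
\end{align*}
that satisfy \eqref{s5}, the inclusion $\xi\in\partial I_{[-1,1]}(\phi)$ a.e.\ in
$Q$, and the equations \eqref{s1}--\eqref{s3} in $V^*$, a.e.\ in $(0,T)$, with
$A$ in place of $-\Delta$. The pair $\S(u):=(\phi,w)$ is unique, and
\begin{equation}\label{bound}
\|\phi\|_{H^1(0,T;V)}+\|w\|_{H^2(0,T;H)\cap W^{1,\infty}(0,T;V)}\le K_1
\end{equation}
with a constant $K_1$ independent of $u\in\Uad$.
\end{theorem}

Since $\phi$ and $\dt w$ are continuous in $H$ and essentially bounded in $V$,
the estimate \eqref{bound} also bounds $\phi(T)$ and $\dt w(T)$ in $V$. From now
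on, $C$ denotes constants that may depend on the data, but not on $\nu$, on the
time $t$, or on the choice of controls in $\Uad$.

We need two linear tools. The first is the inverse $\N:V_0^*\to V_0$ of the
Neumann Laplacian. For $\psi\in H_0$ we have
$\int_\Omega\nabla\N\psi\cdot\nabla v=(\psi,v)$ for all $v\in V$, and we put
$\|\psi\|_*:=\|\nabla\N\psi\|=\|\psi\|_{V_0^*}$. Consequently,
\begin{equation}\label{interp}
\|\psi\|_{V^*}\le\|\psi\|_*\quad\mbox{and}\quad
\|\psi\|^2\le\|\psi\|_*\|\nabla\psi\|\qquad\mbox{for }\psi\in V_0 .
\end{equation}
By elliptic regularity, $\N$ is bounded from $V_0$ into $H^3(\Omega)$.

The second tool is the heat equation with memory. For $t\in(0,T]$, let
$$
\Y_t:=H^1(0,t;H)\cap C^0([0,t];V)\cap L^2(0,t;W).
$$

\begin{lemma}\label{heat}
For $g\in L^2(Q)$ and $\zeta\in V$, the problem
\begin{equation}\label{lin}
\dt\theta+A(\kappa_1\theta+\kappa_2\,\one*\theta)=g,\qquad\theta(0)=\zeta,
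\end{equation}
has exactly one solution $\theta\in H^1(0,T;H)\cap L^2(0,T;V)$. It belongs to
$\Y_T$, and
\begin{equation}\label{linest}
\|\theta\|_{\Y_t}\le C\bigl(\|g\|_{L^2(Q_t)}+\|\zeta\|_V\bigr)
\quad\mbox{for all }t\in(0,T].
\end{equation}
\end{lemma}

\noindent{\em Proof.}
For $\kappa_2=0$ this is the classical $L^2$ regularity theorem for the heat
equation with Neumann boundary conditions (see \cite[Ch.~4]{LM}). Given
$\eta\in\Y_T$, let $\Psi\eta\in\Y_T$ solve
$\dt\theta+\kappa_1A\theta=g+\kappa_2\Delta(\one*\eta)$, $\theta(0)=\zeta$.
Since $\|\Delta(\one*\eta)(s)\|\le C\|\eta\|_{\Y_s}$, we get
$$
\|\Psi\eta\|_{\Y_t}^2\le C\bigl(\|g\|_{L^2(Q_t)}^2+\|\zeta\|_V^2\bigr)
+C\int_0^t\|\eta\|_{\Y_s}^2\,{\rm d}s .
$$
Differences satisfy the same inequality without $g$ and $\zeta$, so a power of
$\Psi$ is a contraction. The fixed point solves \eqref{lin}, and Gronwall's
lemma gives \eqref{linest}. For uniqueness, let $g=0$ and $\zeta=0$. Testing by
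$\theta$ yields $\|\theta(t)\|^2+\kappa_2\|\nabla(\one*\theta)(t)\|^2\le0$.
\qed

\section{Comparison of states and costs}

For $q\in L^2(0,T;V_0)$ we define
$$
\tn q^2:=\mathop{\rm ess\,sup}_{0<t<T}\|q(t)\|_*^2+\int_Q|\nabla q|^2
\in[0,+\infty],\qquad \B:=\{q:\ \tn q\le1\}.
$$
The set $\B$ is convex, closed and bounded in the Hilbert space $L^2(0,T;V_0)$,
hence weakly compact. For $h\in L^2(Q)$, let $\theta_h$ solve \eqref{lin} with
$g=h$ and $\zeta=0$. This is the change of temperature that an additional heat
source $h$ would cause if the order parameter did not react. We measure $h$ by
the seminorm
\begin{equation}\label{sigma}
\sigma(h):=\max_{q\in\B}\int_Qq\,\theta_h .
\end{equation}
In this section, $u^*\in\Uad$ is arbitrary and $(\phi^*,w^*):=\S(u^*)$.

\begin{lemma}\label{key}
Let $u\in\Uad$ and $(\phi,w):=\S(u)$, and set
$$
h:=u-u^*,\qquad\psi:=\phi-\phi^*,\qquad y:=w-w^*-\one*\theta_h .
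$$
Then
\begin{equation}\label{keyest}
\|\psi\|_{L^2(Q)}+\|\psi(T)\|_{V^*}+\|y\|_{\Y_T}+\|\dt y(T)\|_{V^*}
\le C\,\sigma(h).
\end{equation}
\end{lemma}

\noindent{\em Proof.}
By \eqref{s3} and the definition of $\theta_h$, we have
$\dtt y+A(\kappa_1\dt y+\kappa_2y)=-\lambda\dt\psi$, and $y$, $\dt y$, $\psi$
vanish at $t=0$. Integration in time gives
\begin{equation}\label{eqy}
\dt y+A(\kappa_1y+\kappa_2\,\one*y)=-\lambda\psi
\quad\mbox{in $V^*$, everywhere in }[0,T],
\end{equation}
so that Lemma~\ref{heat} implies
\begin{equation}\label{esty}
\|y\|_{\Y_t}\le C\|\psi\|_{L^2(Q_t)}\quad\mbox{for all }t\in(0,T].
\end{equation}

By \eqref{s1}, the mean value $m(t)$ of $\psi(t)$ solves $m'+\gamma m=0$,
$m(0)=0$. Thus $\psi\in H^1(0,T;V_0)$, and in particular $\tn\psi<\infty$. We
test the difference of the equations \eqref{s1} by $\N\psi$ and that of the
equations \eqref{s2} by $\psi$. Eliminating the chemical potentials, and writing
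$\xi,\xi^*$ for the two selections, we find
\begin{align*}
&\frac12\|\psi(t)\|_*^2+\int_{Q_t}|\nabla\psi|^2
+\gamma\int_0^t\|\psi\|_*^2+\int_{Q_t}(\xi-\xi^*)\psi\\
&\quad=\int_{Q_t}\bigl(b\,\dt y-F'(\phi)+F'(\phi^*)\bigr)\psi
+b\int_{Q_t}\theta_h\psi=:I_1+I_2 .
\end{align*}
The last term on the left is nonnegative by monotonicity. From {\bf (A2)},
\eqref{esty}, \eqref{interp} and Young's inequality,
$$
I_1\le C\int_{Q_t}|\psi|^2
\le\frac12\int_{Q_t}|\nabla\psi|^2+C\int_0^t\|\psi\|_*^2 .
$$
Replacing $\psi$ by zero on $(t,T)$ does not increase $\tn\psi$. Hence
\eqref{sigma} gives
$$
I_2\le b\,\sigma(h)\,\tn\psi\quad\mbox{for every }t .
$$
Gronwall's lemma now yields $\tn\psi^2\le C\sigma(h)\tn\psi$, that is,
$\tn\psi\le C\sigma(h)$. In view of \eqref{interp} and the continuity of $\psi$
in time, this bounds the first two terms in \eqref{keyest}. The third is then
bounded by \eqref{esty}, and the fourth by \eqref{eqy} at $t=T$.
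\qed

\vspace{2mm}
We now compare the true cost with the quadratic functional
$$
\J_0(u):=\J\bigl((\phi^*,\,w^*+\one*\theta_{u-u^*}),\,u\bigr),
$$
which agrees with it at $u=u^*$.

\begin{proposition}\label{compare}
There is a constant $K>0$, independent of $u^*$ and $\nu$, such that
\begin{equation}\label{major}
\J(\S(u),u)\le\J_0(u)+bK\,\sigma(u-u^*)\quad\mbox{for all }u\in\Uad .
\end{equation}
\end{proposition}

\noindent{\em Proof.}
In the notation of Lemma~\ref{key}, $\J_0(u)=\J((\phi-\psi,w-y),u)$. Since $\J$
is convex,
\begin{align*}
\J(\S(u),u)-\J_0(u)\le{}&\beta_1\int_Q(\phi-\phi_Q)\psi
 +\beta_2\bigl(\phi(T)-\phi_\Omega,\psi(T)\bigr)\\
&+\beta_3\int_Q(w-w_Q)y+\beta_4\bigl(w(T)-w_\Omega,y(T)\bigr)\\
&+\beta_5\int_Q(\dt w-w_Q')\dt y
 +\beta_6\bigl(\dt w(T)-w_\Omega',\dt y(T)\bigr).
\end{align*}
By \eqref{bound} and {\bf (A7)}, the factors $\beta_2(\phi(T)-\phi_\Omega)$ and
$\beta_6(\dt w(T)-w_\Omega')$ are bounded in $V$. By \eqref{bound} and
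{\bf (A6)}, the first factors of the other four terms are bounded in $L^2(Q)$ or
in $H$. So \eqref{keyest} bounds each term by $C\sigma(h)$.
\qed

\section{First-order necessary optimality conditions}

Let now $u^*\in\Uad$ be a local minimizer of {\bf (P)} with respect to the norm
of $L^\infty(Q)$, for instance a global one, and let $(\phi^*,w^*)=\S(u^*)$.
Following \cite{obst}, we set
\begin{align*}
&f^*:=\beta_3\,\one\circledast(w^*-w_Q)+\beta_4(w^*(T)-w_\Omega)
 +\beta_5(\dt w^*-w_Q'),\\
&g^*:=\beta_1(\phi^*-\phi_Q),\qquad
 \rho^*:=\beta_6(\dt w^*(T)-w_\Omega'),\\
&\pi^*:=\beta_2(\phi^*(T)-\phi_\Omega)-\lambda\rho^*,\\
&\Z:=\{v\in H^1(0,T;V_0^*)\cap L^2(0,T;V_0):\ v(0)=0\}.
\end{align*}
Then $f^*,g^*\in L^2(Q)$ and $\rho^*,\pi^*\in V$, and the Hilbert space $\Z$ is
continuously embedded in $C^0([0,T];H_0)$. We look for $q^*$, $r^*$ and
$\Lambda^*$ that solve the {\it adjoint system}
\begin{align}
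&\langle\Lambda^*,v\rangle_\Z=(\pi^*,v(T))
 -\int_0^T\langle\dt v,\N q^*\rangle_{V_0}\,{\rm d}t
 -\int_Q\nabla q^*\cdot\nabla v\nonumber\\
&\qquad+\int_Q\bigl[-\gamma\N q^*+\lambda\dt r^*-F''(\phi^*)q^*+g^*\bigr]v
 \quad\mbox{for all }v\in\Z,\label{adj1}\\
&-\dt r^*+A(\kappa_1r^*+\kappa_2\,\one\circledast r^*)-b\,q^*=f^*
 \quad\mbox{in $V^*$, a.e. in }(0,T),\label{adj2}\\
&r^*(T)=\rho^*,\label{adj3}
\end{align}
together with the {\it variational inequality}
\begin{equation}\label{vi}
\int_Q(r^*+\nu u^*)(v-u^*)\ge0\quad\mbox{for all }v\in\Uad .
\end{equation}

The substitution $t\mapsto T-t$ turns \eqref{adj2}--\eqref{adj3} into a problem
of the form \eqref{lin}. Hence, with any $q\in L^2(Q)$ in place of $q^*$, there
is a unique solution $r_q\in\Y_T$, and $q\mapsto r_q$ is affine and continuous.
The function
$$
L(q,v):=\int_Q(r_q+\nu u^*)(v-u^*),\qquad q\in K\B,\quad v\in\Uad,
$$
is therefore affine in each variable and weakly continuous in $q$.

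\step{First step: a multiplier for each direction.}
Fix $v\in\Uad$ and put $h:=v-u^*$. For small $s>0$, optimality and
\eqref{major} give
$$
\J_0(u^*)\le\J(\S(u^*+sh),u^*+sh)\le\J_0(u^*+sh)+s\,bK\sigma(h).
$$
We subtract $\J_0(u^*)$, divide by $s$ and let $s\searrow0$. Using
\eqref{fubini} in the term with $\beta_3$, we obtain
\begin{equation}\label{primal}
0\le\int_Qf^*\theta_h+(\rho^*,\theta_h(T))+\nu\int_Qu^*h
+\max_{q\in K\B}\,b\int_Qq\,\theta_h .
\end{equation}
Next, we test the equation for $\theta_h$ by $r_q$ and the equation for $r_q$ by
$\theta_h$, and subtract. The terms with $\kappa_1$ cancel, and by
\eqref{fubini} so do those with $\kappa_2$. What remains is
$$
\int_Qr_q\,h-\int_Q(bq+f^*)\,\theta_h=\int_Q\dt(r_q\theta_h)
=(\rho^*,\theta_h(T)).
$$
Thus \eqref{primal} says that
\begin{equation}\label{each}
\max_{q\in K\B}L(q,v)\ge0\quad\mbox{for every }v\in\Uad .
\end{equation}

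\step{Second step: one multiplier for all directions.}
We claim that the weakly closed sets $\{q\in K\B:L(q,v)\ge0\}$, $v\in\Uad$, have
a common point. If not, then by weak compactness finitely many of them,
belonging to $v_1,\dots,v_n$, have none. This means that the compact convex set
$$
\bigl\{(L(q,v_1),\dots,L(q,v_n)):\ q\in K\B\bigr\}\subset\erre^n
$$
does not meet the closed cone $[0,\infty)^n$. Strict separation provides numbers
$c_i\ge0$ with $\sum_ic_i=1$ such that
$$
L\Bigl(q,\sum_ic_iv_i\Bigr)=\sum_ic_iL(q,v_i)<0\quad\mbox{for all }q\in K\B .
$$
Since $\sum_ic_iv_i\in\Uad$, this contradicts \eqref{each}.

Let $q^*$ be a common point and $r^*:=r_{q^*}\in\Y_T$. Then
\eqref{adj2}--\eqref{vi} hold. From $q^*\in K\B$ and the properties of $\N$ we
get $\N q^*\in L^\infty(0,T;V_0)\cap L^2(0,T;H^3(\Omega))$. Moreover,
$\nabla q^*$ and the bracket in \eqref{adj1} are square integrable on $Q$. Every
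term on the right-hand side of \eqref{adj1} is thus a bounded linear functional
of $v\in\Z$, and we let $\Lambda^*\in\Z^*$ be their sum. This completes the
proof of the main result.

\begin{theorem}\label{main}
Let $d\in\{2,3\}$, assume {\bf (A1)}--{\bf (A7)}, and let $u^*\in\Uad$ be a
global or $L^\infty(Q)$-local minimizer of {\bf (P)}, with
$(\phi^*,w^*)=\S(u^*)$. Then there are $q^*$, $r^*$ and $\Lambda^*$ with the
following properties.
\begin{description}
\item[{\rm(i)}] $\Lambda^*\in\Z^*$, and
\begin{align*}
q^*&\in L^\infty(0,T;V_0^*)\cap L^2(0,T;V_0),\\
\N q^*&\in L^\infty(0,T;V_0)\cap L^2(0,T;H^3(\Omega)),\\
r^*&\in H^1(0,T;H)\cap C^0([0,T];V)\cap L^2(0,T;W),\\
\one\circledast r^*&\in H^2(0,T;H)\cap W^{1,\infty}(0,T;V).
\end{align*}
\item[{\rm(ii)}] They solve \eqref{adj1}--\eqref{adj3}, and \eqref{vi} holds.
\end{description}
\end{theorem}

\begin{remark}\label{rem}{\rm
(i) For $\nu>0$, the inequality \eqref{vi} is equivalent to the projection
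formula $u^*=\max\{u_{\min},\min\{u_{\max},-r^*/\nu\}\}$ a.e.\ in $Q$.

(ii) Like \cite[Thm.~6]{obst}, Theorem~\ref{main} asserts neither uniqueness of
the multipliers nor a sign or support condition on $\Lambda^*$. We do not claim
that our multipliers are limits of deep quench adjoint states, and the separate
approximation results of \cite[Sects.~3 and~4]{obst} are not reproved here.}
\end{remark}

\section{The sign of the memory term}

In place of \eqref{adj2}, the arXiv version of \cite{obst} has
\begin{equation}\label{minus}
-\dt r^*+A(\kappa_1r^*-\kappa_2\,\one\circledast r^*)-b\,q^*=f^*,
\end{equation}
with the same meaning of $\circledast$. For regular targets the discrepancy can
be absorbed into $q^*$, but in general it cannot.

\begin{proposition}\label{sign}
{\rm(a)} Under the assumptions of Theorem~\ref{main}, suppose that
$\one\circledast f^*\in L^2(0,T;V)$, as is the case if
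$\beta_3w_Q,\beta_5w_Q'\in L^2(0,T;V)$ and $\beta_4w_\Omega\in V$. Then the
theorem also holds with \eqref{minus} in place of \eqref{adj2}.

\noindent{\rm(b)} For $d=2$ there are data satisfying all assumptions of
{\rm\cite{obst}}, and a global minimizer $u^*$, for which no pair
$q^*\in L^2(0,T;V)$, $r^*\in H^1(0,T;H)\cap L^\infty(0,T;V)$ satisfies both
\eqref{minus} and \eqref{vi}.
\end{proposition}

\noindent{\em Proof.}
(a) Let $q^*\in K\B$ and $r^*$ be as constructed in Section~4, and put
$D:=\Delta(\one\circledast r^*)\in C^0([0,T];H_0)$. A pair $(q,r^*)$ solves
\eqref{minus} if and only if
\begin{equation}\label{shift}
q=q^*+\frac{2\kappa_2}b\,D .
\end{equation}
Integrating \eqref{adj2} over $(t,T)$, we find
$$
\kappa_1D+\kappa_2\,\one\circledast D+\one\circledast f^*
=r^*-\rho^*-b\,\one\circledast q^*\in L^2(0,T;V).
$$
The Volterra operator $v\mapsto\kappa_1v+\kappa_2\,\one\circledast v$ is
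bijective on both $L^2(0,T;H)$ and $L^2(0,T;V)$. Hence the function $q$ in
\eqref{shift} satisfies
\begin{equation}\label{iff}
q\in L^2(0,T;V)\quad\Longleftrightarrow\quad
\one\circledast f^*\in L^2(0,T;V).
\end{equation}
It always has zero mean value and lies in $L^\infty(0,T;V_0^*)$. So (a) follows
if we replace $q^*$ by $q$ and define $\Lambda^*$ again by \eqref{adj1}.

(b) Take $F(s)=1-s^2$, $f=0$, $\phi_0=w_0=w_1=0$ and $u_{\max}=-u_{\min}=1$. Let
$\beta_4=1$ and $w_\Omega\in H\setminus V$, and let all other $\beta_i$ and
targets vanish.

A global minimizer exists for every $\nu>0$. Indeed, take a minimizing sequence
$u_n$ that converges weakly in $L^2(Q)$ to some $u^*\in\Uad$. Then
$\theta_{u_n-u^*}\to0$ weakly in $H^1(Q)$ and strongly in $L^2(Q)$, whence
$\sigma(u_n-u^*)\to0$. By \eqref{keyest} and \eqref{bound}, the six state
quantities in \eqref{cost} converge weakly, in $L^2(Q)$ or in $H$, to those of
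$u^*$. So $u^*$ is optimal by lower semicontinuity.

For this minimizer, $\rho^*=0$, and $f^*=w^*(T)-w_\Omega\notin V$ is constant in
time. In particular, $\one\circledast f^*\notin L^2(0,T;V)$. With $q^*,r^*,D$ as
above,
$$
-\dt r^*-\kappa_1\Delta r^*=G:=b\,q^*+f^*+\kappa_2D,\qquad r^*(T)=0 .
$$
By \eqref{interp}, $\|q^*\|_{L^4(0,T;H)}\le K$. By \eqref{bound} and
Lemma~\ref{heat}, $f^*$ and $D$ are bounded in $L^\infty(0,T;H)$ independently
of $\nu$. In two dimensions, the Neumann heat semigroup satisfies
$\|e^{s\kappa_1\Delta}v\|_{L^\infty(\Omega)}\le Cs^{-1/2}\|v\|$ for $0<s\le T$
(see \cite[Sect.~2.4]{Davies}). Since $s^{-1/2}$ belongs to $L^{4/3}(0,T)$,
Duhamel's formula and H\"older's inequality give
$$
\|r^*\|_{L^\infty(Q)}\le C\|G\|_{L^4(0,T;H)}\le C_0
$$
with $C_0$ independent of $\nu$.

Now choose $\nu>C_0$. The projection formula of Remark~\ref{rem} shows that
$|u^*|<1$ a.e.\ in $Q$, and then that $r^*=-\nu u^*$ is the only function
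satisfying \eqref{vi}. A pair as in (b) would therefore equal $(q,r^*)$ with $q$
given by \eqref{shift}. But $q\notin L^2(0,T;V)$ by \eqref{iff}.
\qed

\end{document}
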